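\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\V}{\mathcal V}
\newcommand{\RR}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\Ball}{\mathbb B}
\newcommand{\one}{\mathbf 1}

\title{On windup in multi-loop integral control of positive nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the full state stays bounded if several antithetic or multiplicative integral controllers regulate one positive nonlinear plant. The plant is assumed to be bounded-input bounded-state stable, and persistent-input/persistent-output (PIPO) in each channel. From its long-run mean responses we form a differential inclusion on the orthant that contains no controller parameter. If all solutions of the inclusion tend to zero, no controller winds up. For plants that forget their initial state, this condition is also necessary when the references may vary in an open convex set and the actuation gains may vary between positive bounds. For linear plants, the inclusion is the Skorokhod problem whose reflection matrix is the DC gain. With constant references and gains, we obtain an exact finite test for nondegenerate linear plants with at most three loops or a symmetric DC gain. Three loops can wind up under every tuning, even though a positive equilibrium exists and can be made locally stable. For a linear plant with invertible DC gain, a fixed positive mixing of the measurements removes windup for all tunings and all references that stay in a compact feasible set.
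\end{abstract}

\section{Introduction}
\label{sec:intro}

An integral controller stores the accumulated tracking error. If that quantity stays bounded, the output matches the reference on average, whether the loop settles or oscillates. If it does not, the controller winds up. In engineering the usual cause is actuator saturation~\cite{galeani}. Biomolecular controllers have a built-in constraint of the same kind, since a production rate can be switched off but cannot be made negative. This applies both to the antithetic integral controller (AIC)~\cite{briat2016,aoki} and to multiplicative integrators such as the ``nonlinear II'' motif~\cite{shoval,briat2020}.

For one AIC and a stable positive linear plant, Wafi, de Oliveira and Sontag proved that all solutions are bounded~\cite{wafi}. The same authors then isolated two input--output properties that bound the control signal in a nonlinear single loop~\cite{source}: persistent-input/persistent-output (PIPO) for the plant, and persistent-input/transient-output (PITO) for the controller. They point out that their argument does not bound the second antithetic species, which is where excess output is stored. They also leave open what further property of the plant would do so.

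The question becomes harder when several controllers share a plant, as in~\cite{alexis}. One loop can then hold the output of another above its reference, and the affected controller can do no more than switch itself off. Unbounded growth is known to occur when the closed loop has no nonnegative equilibrium~\cite{plesa}. The classical theory of decentralized integral control~\cite{campo} addresses stability of the linearized loop. Neither kind of result decides boundedness when an equilibrium exists.

We give an input--output criterion for any number of loops. The idea is that a controller with a large stored error is almost silent for a long time. During that time, the stored errors drift at a rate set by the mean output that the remaining inputs produce. We collect the possible mean outputs in one convex set for each subset of inputs. These sets define a differential inclusion on the orthant, and we say that the plant \emph{drains} if all its solutions tend to zero.

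Our main result, Theorem~\ref{thm:main}, concerns plants that are bounded-input bounded-state (BIBS) stable and PIPO in each channel. If such a plant drains, the full closed-loop state is bounded for every mixture of antithetic and multiplicative controllers and every tuning. The converse holds for plants that forget their initial state, with references in an open convex set. If draining fails, then from every initial state some piecewise constant reference and some bounded variation of the actuation gains destroy even average tracking. In this robust sense, windup is a property of the plant and the reference set alone. For one loop, the theorem bounds the full state for the whole monotone class considered in~\cite{source} (Corollary~\ref{cor:siso}).

We then make the criterion explicit. For linear plants it involves the plant only through its steady-state map. If the DC gain is invertible and the basal output is positive, it also characterizes boundedness of a fixed closed loop under all time-varying feasible references, with no variation of the gains (Theorem~\ref{thm:linear}). For constant references and gains we obtain an exact finite test when the data are nondegenerate and either there are at most three loops or the DC gain is symmetric (Theorem~\ref{thm:constant}). Since tuning cannot remove windup, the wiring must change. For invertible DC gains, Corollary~\ref{cor:mix} gives a wiring that always works.

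Our tools come from two other subjects. Proving stability through a scaling limit is the fluid method of queueing theory~\cite{dupuis,dai,stolyar,gamarnik}. The three-dimensional Skorokhod problem was classified in~\cite{elk,bdh,daiharrison}, and drifts varying in a cone were treated in~\cite{abd} under a Lipschitz hypothesis on the reflection map. With multiplicative controllers only, the closed loop is an ecological system, and absence of windup is persistence of all species. Criteria for persistence through invasion rates are given in~\cite{hofbauer,hs,patel,hofschreiber}, and criteria allowing delays in~\cite{hou}. The contributions here are the reduction of multi-loop windup to an open-loop inclusion, the converse statements, and the consequences for antithetic control.

Section~\ref{sec:prelim} describes the interconnection and bounds the control signals. Section~\ref{sec:main} defines draining and proves the main theorem. Section~\ref{sec:conditions} gives checkable conditions and examples, and Section~\ref{sec:conclusion} discusses what remains open.

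\section{Preliminary Definitions}
\label{sec:prelim}

Inequalities between vectors, including strict ones, are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $\Ball$ for the closed unit ball, $e_i$ for the coordinate vectors and $\one$ for their sum. The loops are indexed by $I=\{1,\dots,m\}$. For $S\subset I$, the symbols $v_S$ and $G_{SS}$ denote a subvector and a principal submatrix. The letter $\K$ always denotes a nonempty compact convex set of references.

The plant is a positive system
\begin{equation}
\label{eq:plant}
\dot x=f(x,u),\qquad y=h(x),\qquad x\in\R^n_{\ge0},\quad u,y\in\R^m_{\ge0},
\end{equation}
with $f$ and $h$ locally Lipschitz. Inputs are measurable and locally bounded. A trajectory is \emph{bounded by $M$} if $\|x\|\le M$ and $\|u\|\le M$ along it.

\begin{assumption}[BIBS stability]
\label{as:bibs}
For every $M$ there is $M'$ such that $\|x(0)\|\le M$ and $\sup_t\|u(t)\|\le M$ imply $\sup_t\|x(t)\|\le M'$.
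\end{assumption}

\begin{assumption}[PIPO in each channel]
\label{as:pipo}
For every $\kappa$ there are $U$ and $T$ such that, for every trajectory, every $i\in I$ and every $t\ge T$,
\[
u_i\ge U\ \text{ on }[0,t]\quad\Longrightarrow\quad y_i(t)\ge\kappa .
\]
\end{assumption}

These two assumptions are in force throughout. For $m=1$, the second is the PIPO property of~\cite{source}. The next assumption is needed only for necessity. It holds, for example, for contractive plants.

\begin{assumption}[Forgetting]
\label{as:forget}
For all $M,\eps>0$ there is $T$ such that any two solutions with initial states of norm at most $M$, driven by the same input of norm at most $M$, satisfy $\|y(T)-\tilde y(T)\|\le\eps$.
\end{assumption}

\subsection{Problem Setup}

Controller $i$ receives the measurement $y_i$ and a reference $r_i>0$, and has output $w_i>0$. It is of one of two types:
\begin{subequations}
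\label{eq:controllers}
\begin{align}
\text{antithetic:}\quad&
\dot w_i=\theta_ir_i-\eta_iw_iz_i,\quad
\dot z_i=\theta_iy_i-\eta_iw_iz_i,
&q_i&:=(z_i-w_i)/\theta_i,\\
\text{multiplicative:}\quad&
\dot w_i=\theta_iw_i(r_i-y_i),
&q_i&:=-(\ln w_i)/\theta_i .
\end{align}
\end{subequations}
Here $z_i\ge0$ and $\theta_i,\eta_i>0$. An AIC with two different annihilation coefficients takes this form after $z_i$ is rescaled. A \emph{choice of controllers} specifies the type and the parameters of each loop. For both types, $q$ is the stored error:
\begin{equation}
\label{eq:q}
\dot q=y-r .
\end{equation}
The loops are closed by
\begin{equation}
\label{eq:loop}
u_i=a_i(t)\,w_i .
\end{equation}
The gain $a_i$ is the actuation rate of an AIC, or the external stimulus of the nonlinear II motif. For $\K\subset\R^m_{>0}$, measurable signals $(r,a)$ are \emph{$\K$-admissible} if $r$ takes values in $\K$ and $a$ takes values in a compact subset of $\R^m_{>0}$.

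\begin{definition}[absence of windup]
Let $\RR\subset\R^m_{>0}$ be convex. The closed loop \eqref{eq:plant}--\eqref{eq:loop} is \emph{windup-free on $\RR$} if $x$, $w$ and $q$ are bounded on $[0,\infty)$ for every $\K\subset\RR$, all $\K$-admissible signals and every initial state.
\end{definition}

In a windup-free loop, both species of each AIC are bounded, and each multiplicative state is bounded away from zero and infinity. By \eqref{eq:q}, the average error $t^{-1}\int_0^t(y-r)$ is then $O(1/t)$.

We first adapt the PIPO/PITO argument of~\cite{source} to several loops.

\begin{lemma}[Bounded control signals]
\label{lem:control}
Fix the controllers, $\K$, positive bounds on $a$, and $M$. All solutions with $\|x(0)\|,\|w(0)\|\le M$ exist on $[0,\infty)$. They have a common bound on $x$, $w$, $u$ and $\dot q$, and a common lower bound on each $q_i$. Moreover, there is a function $\omega$ with $\omega(N)\to0$ as $N\to\infty$ such that, along these solutions,
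\begin{equation}
\label{eq:pito}
q_i\ge N>0\ \text{ on }[t-1,t]\quad\Longrightarrow\quad u_i(t)\le\omega(N).
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa$ bound the entries of all references in $\K$, and take $U,T$ from Assumption~\ref{as:pipo}. For both types, $w_i\ge-\theta_iq_i$. Hence there is $Q$ such that $q_i(0)>-Q$, and such that $q_i\le-Q$ implies $u_i\ge U$.

Consider an excursion of $q_i$ below $-Q$. During its first $T$ time units, $\dot q_i\ge-\kappa$. Afterwards $y_i\ge\kappa$, so $\dot q_i\ge0$. Thus $q_i\ge-Q':=-Q-\kappa T$ on the interval of existence. For a multiplicative loop this bounds $w_i$. For an antithetic loop it gives
\begin{equation}
\label{eq:riccati}
\dot w_i\le\theta_i\kappa-\eta_iw_i(w_i-\theta_iQ'),
\end{equation}
which also bounds $w_i$. Assumption~\ref{as:bibs} now bounds $x$, and hence $\dot q$. In particular there is no finite escape time.

Finally, let $q_i\ge N$ on $[t-1,t]$. In the multiplicative case, $w_i(t)\le e^{-\theta_iN}$. In the antithetic case, $z_i\ge\theta_iN$ on that interval, so $w_i(t)\le w_i(t-1)e^{-\eta_i\theta_iN}+\kappa/(\eta_iN)$.
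\end{proof}

It remains to decide whether $q$ is bounded above.

\section{On the boundedness of the controller state}
\label{sec:main}

By \eqref{eq:pito}, only the loops with a moderate stored error act appreciably on the plant. We therefore record what the plant can produce, on average, from each subset of its inputs.

\begin{definition}[mean response sets]
Let $S\subset I$. A vector $\bar y$ is an \emph{$S$-mean} if there are plant trajectories $(x^k,u^k,y^k)$ on intervals $[0,t_k]$, all bounded by one constant, such that
\[
t_k\to\infty,\qquad \sup_t u^k_j(t)\to0\ \ (j\notin S),\qquad \frac1{t_k}\int_0^{t_k}y^k\,dt\to\bar y .
\]
The \emph{mean response set} $\Y_S$ is the closed convex hull of the $S$-means.
\end{definition}

These sets are nonempty, and $\Y_S\subset\Y_{S'}$ when $S\subset S'$. The sets $\Y_S-\K$ are closed and convex. For $Z\in\R^m_{\ge0}$, put $S(Z)=\{i:Z_i=0\}$.

\begin{definition}[draining]
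A \emph{$\K$-path} is a Lipschitz function $Z:[0,\infty)\to\R^m_{\ge0}$ such that
\begin{equation}
\label{eq:fluid}
\dot Z(t)\in\Y_{S(Z(t))}-\K\qquad\text{for a.e. }t .
\end{equation}
The plant \emph{drains on $\RR$} if, for every $\K\subset\RR$, every $\K$-path tends to zero.
\end{definition}

Neither definition refers to the controllers.

\begin{theorem}
\label{thm:main}
Let the plant satisfy Assumptions~\ref{as:bibs} and~\ref{as:pipo}, and let $\RR\subset\R^m_{>0}$ be convex.
\begin{enumerate}[label=(\roman*)]
\item If the plant drains on $\RR$, the closed loop is windup-free on $\RR$ for every choice of controllers.
\item Suppose that Assumption~\ref{as:forget} holds, that $\RR$ is open, and that the plant does not drain on $\RR$. Then, for every choice of controllers and every initial state, there are $\K\subset\RR$ and $\K$-admissible signals $(r,a)$ for which
\[
\limsup_{t\to\infty}\frac{\|q(t)\|}{t}>0 .
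\]
The reference can be taken piecewise constant, with steps as long as desired.
\end{enumerate}
In particular, under Assumptions~\ref{as:bibs}--\ref{as:forget} and for open $\RR$, the closed loop is windup-free on $\RR$ if and only if the plant drains on $\RR$.
\end{theorem}

For (i), we show that a large stored error follows a $\K$-path after rescaling. For (ii), we make the stored error follow a prescribed path at bounded distance. Both parts use the following facts. The compactness argument in (b) is standard for fluid models~\cite{stolyar}, and the dilation in (c) is a variant of one in~\cite{abd}.

\begin{lemma}[Properties of paths]
\label{lem:paths}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\eps_k\to0$, a locally uniform limit of $\Lambda$-Lipschitz $(\K+\eps_k\Ball)$-paths is a $\K$-path.
\item If all $\K$-paths tend to zero, then for every $\Lambda$ there is $T>0$ such that every $\Lambda$-Lipschitz $\K$-path vanishes for $t\ge T\|Z(0)\|$.
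\item If some $\K$-path does not tend to zero, then for every $\eps>0$ some $(\K+\eps\Ball)$-path satisfies $\limsup_{t\to\infty}\|Z(t)\|/t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z^k\to Z$, let $Z$ be differentiable at $t$, and put $S=S(Z(t))$. For small $\Delta>0$ and large $k$, we have $S(Z^k)\subset S$ on $[t,t+\Delta]$. By convexity, the difference quotient of $Z^k$ over this interval lies in $\Y_S-\K+\eps_k\Ball$. Let $k\to\infty$ and then $\Delta\to0$.

(b) The class of $\Lambda$-Lipschitz $\K$-paths is preserved by time shifts, by concatenation, and by the scalings $Z(\lambda t)/\lambda$. There is $T_0$ such that every member with $\|Z(0)\|=1$ reaches norm $1/2$ by time $T_0$. Otherwise the Arzel\`a--Ascoli theorem and (a) would give a path with $\|Z\|\ge1/2$ for all time. By scaling and iterating, every member reaches zero by time $2T_0\|Z(0)\|$. A member that left zero would therefore return to it. Repeating that excursion would give a nonzero periodic path, which is excluded. So $T=2T_0$ works.

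(c) Let $Z$ be the given path, and put $\rho(\tau)=1+\max_{s\le\tau}\|Z(s)\|$. Whether $Z$ is bounded or not, $\limsup_{\tau\to\infty}\|Z(\tau)\|/\rho(\tau)>0$. Solve
\[
\dot\lambda=\eps/\rho(\tau),\qquad\dot\tau=1/\lambda,\qquad\lambda(0)=1,\quad\tau(0)=0 .
\]
Then $\eps t/\rho(\tau(t))\le\lambda(t)\le1+\eps t$, and so $\tau(t)\to\infty$. The function $\tilde Z=\lambda Z(\tau)$ has the same zero coordinates as $Z(\tau)$, and its derivative is $\dot Z(\tau)+\eps Z(\tau)/\rho(\tau)$. Hence it is a $(\K+\eps\Ball)$-path. It satisfies $\|\tilde Z(t)\|/t\ge\eps\|Z(\tau)\|/\rho(\tau)$.
\end{proof}

\subsection{Draining excludes windup}

\begin{lemma}[Scaling limit]
\label{lem:limit}
Fix the data of Lemma~\ref{lem:control}, and let $\Lambda$ be the resulting bound on $\|\dot q\|$. Let $q^k$ be the stored errors of solutions covered by that lemma. If $s_k\ge0$, $N_k\to\infty$ and $\|q^k(s_k)\|\le N_k$, then a subsequence of
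\[
Z^k(t):=q^k(s_k+N_kt)/N_k
\]
converges locally uniformly to a $\Lambda$-Lipschitz $\K$-path.
\end{lemma}

\begin{proof}
The functions $Z^k$ are $\Lambda$-Lipschitz and start in $\Ball$, so a subsequence converges to some $Z$. The common lower bound on $q$ gives $Z\ge0$.

Let $Z$ be differentiable at $t>0$, and put $S=S(Z(t))$. Take $\Delta\in(0,t)$ so small that $Z_j>0$ on $[t-\Delta,t+\Delta]$ for all $j\notin S$. By \eqref{eq:pito}, for these $j$ the inputs $u_j^k$ tend to zero uniformly on
\[
J_k=[s_k+N_kt,\ s_k+N_k(t+\Delta)] .
\]
By \eqref{eq:q},
\[
\frac{Z^k(t+\Delta)-Z^k(t)}{\Delta}=\frac1{|J_k|}\int_{J_k}y^k-\frac1{|J_k|}\int_{J_k}r^k .
\]
The plant trajectories have a common bound and $|J_k|\to\infty$. Along a further subsequence, the first average therefore converges to an $S$-mean, and the second to a point of $\K$. So the difference quotient of $Z$ lies in $\Y_S-\K$. Letting $\Delta\to0$ gives \eqref{eq:fluid}.
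\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix a solution with $\K$-admissible signals. Take $\Lambda$ from Lemma~\ref{lem:limit} and $T$ from Lemma~\ref{lem:paths}(b). We claim that, for all sufficiently large $N$ and all $s\ge0$,
\[
\|q(s)\|\le N\quad\Longrightarrow\quad\|q(s+TN)\|\le N .
\]
If not, Lemma~\ref{lem:limit} gives a $\Lambda$-Lipschitz $\K$-path with $\|Z(0)\|\le1\le\|Z(T)\|$, contrary to the choice of $T$. Choose such an $N$ larger than $\|q(0)\|$. Then $\|q(kTN)\|\le N$ for all integers $k\ge0$, so $\|q\|\le(1+\Lambda T)N$. Lemma~\ref{lem:control} bounds $x$ and $w$.
\end{proof}

\subsection{Failure to drain produces windup}

We first construct an open-loop input whose mean effect is to move along a given path. Each channel is used only when the corresponding coordinate of the path is near zero.

\begin{lemma}[Input synthesis]
\label{lem:synthesis}
Let Assumption~\ref{as:forget} hold. Fix a $\Lambda$-Lipschitz $\K$-path $Z$, an initial plant state, and $\eps>0$. There is $\gamma>0$ such that, for every sufficiently large $L$, some bounded input $p\ge0$ has the following properties.
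\begin{enumerate}[label=(\alph*)]
\item $p_i(t)=0$ whenever $Z_i(t)>\Lambda L$.
\item For every input $u\ge0$ with $\sup_t\|u-p\|\le\gamma$ and every integer $k\ge0$,
\begin{equation}
\label{eq:rk}
r^{(k)}:=\frac1L\int_{kL}^{(k+1)L}(y-\dot Z)\,dt\ \in\ \K+\eps\Ball .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a comparison estimate.} For all $M,\delta>0$ there is $c_0>0$ such that any two trajectories bounded by $M$ on an interval $[0,\ell]$ satisfy
\begin{equation}
\label{eq:fading}
\int_0^\ell\|y-\tilde y\|\le\delta\ell+c_0\Bigl(1+\int_0^\ell\|u-\tilde u\|\Bigr).
\end{equation}
To see this, take $T$ from Assumption~\ref{as:forget} with tolerance $\delta$. For $t\ge T$, let $\hat y$ be the output of the solution that starts at $\tilde x(t-T)$ at time $t-T$ and is driven by $u$. Then $\|y(t)-\hat y(t)\|\le\delta$. By Assumption~\ref{as:bibs} and Gronwall's inequality, $\|\hat y(t)-\tilde y(t)\|$ is at most a constant times $\int_{t-T}^t\|u-\tilde u\|$. Integrating in $t$, and using boundedness of the outputs for $t\le T$, gives \eqref{eq:fading}.

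\emph{Step 2: finitely many pulses.} Put $\delta=\eps/7$ and $\Lambda'=\Lambda+\max_{r\in\K}\|r\|$. For each $S$, the compact set $\Y_S\cap\Lambda'\Ball$ lies within $\delta$ of the convex hull of a finite set $E_S$ of $S$-means. The finitely many sequences defining these means have a common bound $M_0$. Choose $M\ge M_0+1$ that bounds every solution from the given initial state with $\|u\|\le M_0+1$. Take $c_0$ from \eqref{eq:fading}, and put $\gamma=\min\{1,\delta/c_0\}$.

For each $S$ and each $\bar y\in E_S$, select a member of the defining sequence with three properties: its length is at least $c_0/\delta$, its mean output is within $\delta$ of $\bar y$, and the part of its input outside $S$ has norm at most $\gamma$. Set that part to zero, and call the resulting input a \emph{pulse}.

Suppose that a trajectory bounded by $M$ has input within $\gamma$ of this pulse. Its input is then within $2\gamma$ of that of the selected member. By \eqref{eq:fading}, its mean output over the pulse is within $5\delta$ of $\bar y$, whatever its state at the start of the pulse.

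\emph{Step 3: scheduling the pulses.} Let $S_k$ be the set of indices $i$ such that $Z_i$ vanishes somewhere in the block $[kL,(k+1)L]$. By convexity, the mean of $\dot Z$ over this block equals $\hat y-\hat r$ for some $\hat y\in\Y_{S_k}$ and $\hat r\in\K$. Since $\|\hat y\|\le\Lambda'$, the vector $\hat y$ is within $\delta$ of a convex combination $\sum_j\lambda_j\bar y^j$ of elements of $E_{S_k}$.

Let $\ell_j$ be the length of the pulse for $\bar y^j$. Define $p$ on the block by playing that pulse $\lfloor\lambda_jL/\ell_j\rfloor$ times, for each $j$ in turn, and setting $p=0$ for the remaining time. Property (a) holds because $Z_i\le\Lambda L$ on the block when $i\in S_k$.

If $\|u-p\|\le\gamma$, the resulting trajectory is bounded by $M$. Rounding affects a time of at most $\sum_j\ell_j$, which is bounded independently of $k$ and $L$. For large $L$, it therefore contributes at most $\delta$ to the error in the block mean. The mean of $y$ is then within $7\delta=\eps$ of $\hat y$, so $\|r^{(k)}-\hat r\|\le\eps$.
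\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:paths}(c) and openness of $\RR$, there are $\K$ and $\eps>0$ with $\K+\eps\Ball\subset\RR$, and a $\K$-path with $\limsup\|Z(t)\|/t>0$. Apply Lemma~\ref{lem:synthesis} to this path. Put
\[
\phi_i=\frac1{1+Z_i}\ \ \text{(antithetic loops)},\qquad
\phi_i=e^{-\theta_iZ_i}\ \ \text{(multiplicative loops)},\qquad
u_i=p_i+\frac{\gamma}{\sqrt m}\,\phi_i .
\]
By property (a), each ratio $u_i/\phi_i$ lies between two positive constants.

Let $y$ be the response of the plant to $u$, and set $r=r^{(k)}$ on the $k$th block. Drive the controllers with these signals $y$ and $r$, from their given initial states. Their solutions exist for all time because $y$ and $r$ are bounded. By \eqref{eq:q} and \eqref{eq:rk}, the Lipschitz function $q-Z$ takes the same value at all times $kL$. Hence $q-Z$ is bounded.

We claim that each $w_i/\phi_i$ also lies between two positive constants. For a multiplicative loop, this ratio is $e^{-\theta_i(q_i-Z_i)}$, and the claim is immediate. For an antithetic loop, $q_i$ is bounded below, so $w_i$ is bounded as in \eqref{eq:riccati}. With $\sigma=1+Z_i$, it follows that $z_i-\theta_i\sigma$ is bounded. The ratio $\xi=\sigma w_i$ satisfies
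\[
\dot\xi=\sigma\,(\theta_ir_i-g\,\xi),\qquad g:=\frac{\eta_iz_i}{\sigma}-\frac{\dot\sigma}{\sigma^2}.
\]
The function $g$ is bounded and $r_i$ is bounded away from zero, so $\dot\xi>0$ when $\xi$ is small. When $\xi$ is large, so is $\sigma$, because $w_i$ is bounded. Then $g\ge\eta_i\theta_i/2$, and $\dot\xi<0$. This proves the claim.

Consequently $a_i:=u_i/w_i$ lies between two positive constants. The signals $(r,a)$ are $(\K+\eps\Ball)$-admissible, and with them the functions just constructed solve the closed-loop equations. Since $q-Z$ is bounded, $\limsup\|q(t)\|/t>0$.
\end{proof}

For a single loop, the theorem supplies the bound left open in~\cite{source}.

\begin{corollary}
\label{cor:siso}
Let $m=1$ and let Assumptions~\ref{as:bibs} and~\ref{as:pipo} hold. Suppose that the plant with zero input has a globally asymptotically stable equilibrium $x^0$. Then, with either controller, the loop is windup-free on $(h(x^0),\infty)$. In particular, it is windup-free on $(0,\infty)$ for every positive monotone plant that has a globally asymptotically stable equilibrium for each constant input and a class-$\mathcal K_\infty$ input--output characteristic.
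\end{corollary}

\begin{proof}
Given $M$ and $\eps$, all unforced solutions starting in $M\Ball$ are within $\eps$ of $x^0$ at some common time $T$. By continuous dependence on the intervals $[t-T,t]$, a trajectory bounded by $M$ with small enough input is within $2\eps$ of $x^0$ for $t\ge T$. Hence $\Y_\emptyset=\{h(x^0)\}$. Every path then satisfies $\dot Z\le h(x^0)-\min\K<0$ while $Z>0$, so the plant drains.

The monotone plants in the statement have $h(x^0)=0$ and are PIPO by \cite[Lemma~1]{source}. They satisfy Assumption~\ref{as:bibs} by comparison with the solution that starts at $M\one$ and has constant input $M$.
\end{proof}

\section{Conditions for the draining property}
\label{sec:conditions}

We now turn to ways of checking the criterion, first for nonlinear plants and then for linear ones.

\subsection{Draining and weighted errors}

For a given $\K$, define
\[
\V_S=\{v\in\Y_S-\K:\ v_S=0\}.
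\]
These are the mean errors that can occur when the loops in $S$ track on average and the others are off. A nonnegative function has derivative zero at any interior zero where it is differentiable. Hence every $\K$-path satisfies $\dot Z\in\V_{S(Z)}$ almost everywhere. Consider the condition
\begin{equation}
\label{eq:W}
\text{there is }c>0\text{ such that }c^\top v<0\text{ for all }S\ne I\text{ and all }v\in\V_S .
\tag{W}
\end{equation}
It is an open-loop analogue of Hofbauer's average Lyapunov condition~\cite{hofbauer}. The converse in the next lemma is a set-valued version of the three-dimensional arguments in~\cite{hs,elk,daiharrison}.

\begin{lemma}
\label{lem:weights}
Suppose that the sets $\V_S$ are bounded. If \eqref{eq:W} holds, the plant drains on $\K$. Suppose also that $m\le3$ and that every $v\in\V_\emptyset$ satisfies $v<0$. If \eqref{eq:W} fails, then one of the following holds:
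\begin{enumerate}[label=(\Alph*)]
\item some $\V_S$ with $S\ne I$ contains a vector $v\ge0$;
\item $m=3$ and, after relabeling, there are $v^i\in\V_{\{i\}}$ with $v^i_{i+1}>0>v^i_{i+2}$ and $\prod_iv^i_{i+1}\ge\prod_i|v^i_{i+2}|$, where indices are taken modulo $3$.
\end{enumerate}
In either case the plant does not drain on $\K$.
\end{lemma}

\begin{proof}
The sets $\V_S$ are compact. Under \eqref{eq:W}, the function $c^\top Z$ therefore decreases at a rate bounded away from zero while $Z\ne0$.

Now let $m\le3$, and suppose that (A) and (B) both fail. For $S=\emptyset$ and for $|S|=m-1$, any $c>0$ satisfies the required inequalities. This settles $m\le2$. For $m=3$ and $\{i,j,k\}=I$, put
\[
\lambda_{jk}=\max\{v_j/|v_k|:\ v\in\V_{\{i\}},\ v_j\ge0\},
\]
with $\lambda_{jk}=0$ if the set is empty. The maximum exists because $v_j\ge0$ forces $v_k<0$. It suffices to find $c>0$ with $\lambda_{jk}c_j<c_k$ for all $j\ne k$.

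If $\lambda_{jk}\lambda_{kj}\ge1$, a convex combination of the two maximizers would be nonnegative, giving (A). Since (B) also fails, the product of the $\lambda_{jk}$ around every cycle is less than one. Choose $\mu_{jk}>\lambda_{jk}$ with the same property. Let $c_k$ be the largest product $\mu_{j_1k}\mu_{j_2j_1}\cdots$ over finite walks $k,j_1,j_2,\dots$, the empty product being one. Then $c_k\ge\mu_{jk}c_j>\lambda_{jk}c_j$, so \eqref{eq:W} holds.

In case (A), the path $\sum_{j\notin S}e_j+tv$ does not tend to zero. In case (B), the velocity $v^i$ leads along the face $Z_i=0$ from axis $i+2$ to axis $i+1$. After three such moves, the path is back on its initial axis and no closer to zero. The moves can be repeated for all time.
\end{proof}

\subsection{Draining and nonlinear crosstalk}

The mean response sets can be computed for plants of the form
\[
\dot x=Ax+b(u),\qquad y=Cx,
\]
where $A$ is Metzler and Hurwitz, $C\ge0$, and $b\ge0$ is locally Lipschitz. These plants satisfy Assumptions~\ref{as:bibs} and~\ref{as:forget}. With the characteristic $k_y=-CA^{-1}b$, we have
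\begin{equation}
\label{eq:average}
y=k_y(u)+CA^{-1}\dot x .
\end{equation}
Along a bounded trajectory of length $t$, the means of $y$ and $k_y(u)$ thus differ by $O(1/t)$. Continuity of $k_y$ gives one inclusion in the following formula, and constant inputs give the other:
\begin{equation}
\label{eq:hull}
\Y_S=\overline{\operatorname{conv}}\,\{k_y(u):\ u\ge0,\ u_j=0\text{ for }j\notin S\}.
\end{equation}

\begin{example}[Cooperative crosstalk]
Let $y_1$ and $y_2$ be the outputs of two stable positive linear systems of unit DC gain. Their inputs are $u_1$ and $u_2+\psi(u_1)$, where $\psi(s)=s^2/(1+s^2)$. The closed loop has a positive equilibrium exactly when $r_2>\psi(r_1)$.

By \eqref{eq:hull}, the upper boundary of $\Y_{\{1\}}$ is the graph of the least concave majorant $\hat\psi$ of $\psi$. It equals $s/2$ on $[0,1]$ and $\psi(s)$ beyond. By Lemma~\ref{lem:weights} and Theorem~\ref{thm:main}, the loop is windup-free on an open convex set $\RR$ exactly when $r_2>\hat\psi(r_1)$ throughout $\RR$. The two thresholds differ because an oscillating $u_1$ can produce more crosstalk than a constant input with the same mean.
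\end{example}

\subsection{Linear plants and the Skorokhod problem}

For the rest of this section, the plant is
\begin{equation}
\label{eq:linear}
\dot x=Ax+Bu+b_0,\qquad y=Cx,
\end{equation}
with $A$ Metzler and Hurwitz and $B,C,b_0\ge0$. Its DC gain is $G=-CA^{-1}B\ge0$, and its basal output is $y^0=-CA^{-1}b_0\ge0$. We assume that $G_{ii}>0$ for all $i$. Assumption~\ref{as:pipo} then holds, since $u_i\ge U$ implies $y_i(t)\ge U\int_0^t(Ce^{As}B)_{ii}\,ds$.

By \eqref{eq:hull}, the inclusion \eqref{eq:fluid} says that, for almost every $t$, there are $u$ and $r$ with
\begin{equation}
\label{eq:skorokhod}
\dot Z=Gu-(r-y^0),\qquad Z\ge0,\quad u\ge0,\quad u^\top Z=0,\quad r\in\K .
\end{equation}
This is the Skorokhod problem with reflection matrix $G$ and drift $y^0-r$. Almost everywhere, $u_i>0$ implies $\dot Z_i=0$, and hence $G_{ii}u_i\le r_i$. So all $\K$-paths have a common Lipschitz constant. The same estimate shows that the sets $\V_S$ are bounded.

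When $G$ is invertible, the \emph{feasible set} $\F=y^0+G\,\R^m_{>0}$ consists of the steady-state outputs of positive inputs. By \eqref{eq:skorokhod}, whether the plant drains on $\F$ depends only on $G$.

\begin{theorem}
\label{thm:linear}
Consider the plant \eqref{eq:linear} with any choice of controllers.
\begin{enumerate}[label=(\roman*)]
\item The closed loop is windup-free on some neighborhood of $\bar r>0$ if and only if all paths of \eqref{eq:skorokhod} with $r\equiv\bar r$ tend to zero.
\item Let $G$ be invertible, let $y^0>0$, and fix $a\equiv\one$. Then $x,w,q$ are bounded for all initial states and all references with values in a compact subset of $\F$ if and only if the plant drains on $\F$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Necessity follows from Theorem~\ref{thm:main}(ii). For sufficiency, let $\Lambda$ be a common Lipschitz constant for the paths with references near $\bar r$. Take $T$ from Lemma~\ref{lem:paths}(b) for $\K=\{\bar r\}$. By compactness and Lemma~\ref{lem:paths}(a), there is $\eps>0$ such that every $(\bar r+\eps\Ball)$-path with $\|Z(0)\|\le1$ has $\|Z(T)\|\le1/2$.

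By scaling, $\|Z(s)\|\le N$ implies $\|Z(s+TN)\|\le N/2$. For each $N>0$, such a path therefore enters $N\Ball$ and afterwards stays in $(1+\Lambda T)N\Ball$. So it tends to zero, and Theorem~\ref{thm:main}(i) applies.

(ii) Sufficiency follows from Theorem~\ref{thm:main}(i). Suppose that the plant does not drain on $\F$. By Lemma~\ref{lem:paths}(c), there is an unbounded $\Lambda$-Lipschitz $\K$-path $Z$ with $\K\subset\F$. Choose $\delta>0$ with $G^{-1}(r-y^0)\ge\delta\one$ on $\K$. By \eqref{eq:skorokhod}, $(G^{-1}\dot Z)_i\le-\delta$ almost everywhere on $\{Z_i>0\}$.

For large $N$ and small $\eps\in(0,1)$, define a shifted and slowed average of $Z$:
\[
\zeta(t)=N\one+\int_{\eps t}^{\eps t+1}Z(s)\,ds .
\]
Then $\|\dot\zeta\|\le\eps\Lambda$, and $\|\ddot\zeta\|\le2\eps^2\Lambda$ almost everywhere. If $\zeta_i(t)>N+\Lambda$, then $Z_i>0$ on the whole interval of integration. Hence
\begin{equation}
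\label{eq:slow}
\zeta_i>N+\Lambda\quad\Longrightarrow\quad(G^{-1}\dot\zeta)_i\le-\eps\delta .
\end{equation}
Start the plant at $-A^{-1}b_0$ and apply $u=w$, where
\[
w_i=e^{-\theta_i\zeta_i}\ \ \text{(multiplicative loops)},\qquad
w_i=\frac{y_i-\dot\zeta_i}{\eta_i\zeta_i},\quad z_i=\theta_i\zeta_i\ \ \text{(antithetic loops)} .
\]
This is an affine time-varying feedback, so the solution is global. Define $q$ by \eqref{eq:controllers} and put $r=y-\dot q$. The equation for $z_i$ holds by the choice of $w_i$, and the equation for $w_i$ then follows from $\dot q=y-r$.

We must check that $w>0$ and that $r$ is feasible. Take $\eps\Lambda\le\frac12\min_iy^0_i$. As long as $u\ge0$, positivity of the plant gives $y\ge y^0$, and so $w_i\ge y_i^0/(2\eta_i\zeta_i)$ in the antithetic loops. Thus $w$ stays positive.

In the following estimates, the constants are independent of $N$ and $\eps$. We have $\|u\|\le c_1(1+\|x\|)/N$. Since $A$ is Hurwitz, for large $N$ this gives $x=O(1)$ and $u=O(1/N)$. Differentiating the feedback gives $\|\dot u\|\le c_2(\|\dot x\|+\eps)/N$. Since $\ddot x=A\dot x+B\dot u$, for large $N$ both $\dot x$ and $\dot u$ are $O(\eps/N)$ after some finite time. From that time on, \eqref{eq:average} yields
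\[
G^{-1}(r-y^0)=u-G^{-1}\dot\zeta+O(\eps/N).
\]
Fix $N$ so that the last term has norm at most $\eps\delta/2$. If $\zeta_i>N+\Lambda$, the $i$th component is at least $\eps\delta/2$, by \eqref{eq:slow}. Otherwise $u_i$ has a positive lower bound independent of $\eps$, and the same conclusion holds for small $\eps$.

Thus the bounded signal $r$ eventually stays in a compact subset of $\F$. Since $q-\zeta$ is bounded, $q$ is unbounded. A shift of the time origin completes the proof.
\end{proof}

When a plant does not drain, we can change what the controllers measure. Multiplying the error by $G^\top$ is the familiar least-squares gradient rule. Here it also preserves positivity, since $G^\top\ge0$.

\begin{corollary}[A wiring without windup]
\label{cor:mix}
Let the plant be \eqref{eq:linear} with $G$ invertible. Give controller $i$ the measurement $(G^\top y)_i$ and the reference $(G^\top r)_i$. Then $x,w,q$ are bounded for every choice of controllers, every initial state, every $\K\subset\F$ and all $\K$-admissible signals. Moreover, $t^{-1}\int_0^t(y-r)=O(1/t)$.
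\end{corollary}

\begin{proof}
The plant with output $G^\top y$ has the form \eqref{eq:linear}, and its DC gain $H=G^\top G$ is symmetric and positive definite. Its paths satisfy $\dot Z=H(u-u^*)$, where $u^*=G^{-1}(r-y^0)\ge\delta\one$ for some $\delta>0$. Since $u^\top Z=0$,
\begin{equation}
\label{eq:quadratic}
\frac{d}{dt}\,Z^\top H^{-1}Z=-2Z^\top u^*\le-2\delta\|Z\| .
\end{equation}
So this plant drains on $G^\top\K$, and Theorem~\ref{thm:main}(i) applies. Finally, $\dot q=G^\top(y-r)$ and $G^\top$ is invertible.
\end{proof}

\subsection{Windup with constant references and gains}

The converse statements above use time-varying signals. In two cases the same obstruction winds up the autonomous system, and it does so from an open set of initial states.

Fix $r$ with $d:=r-y^0>0$. For $S\subset I$, let $u^S$ equal $G_{SS}^{-1}d_S$ on $S$ and zero elsewhere, and put $v^S=Gu^S-d$. We call $(G,d)$ \emph{nondegenerate} if all $G_{SS}$ are invertible, no vector $G_{SS}^{-1}d_S$ has a zero entry, and, when $m=3$,
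\[
\prod_iv^{\{i\}}_{i+1}+\prod_iv^{\{i\}}_{i+2}\ne0 .
\]
These conditions exclude finitely many algebraic hypersurfaces. For $j\notin S$ and $S'=S\cup\{j\}$, Cramer's rule gives
\begin{equation}
\label{eq:cramer}
v^S_j\det G_{SS}=-u^{S'}_j\det G_{S'S'},
\end{equation}
so $v_j^S\ne0$. Call $S$ \emph{viable} if $u_i^S>0$ for all $i\in S$. For $\K=\{r\}$, the set $\V_S$ equals $\{v^S\}$ if $S$ is viable and is empty otherwise. Thus \eqref{eq:W} is a finite system of linear inequalities in $c$.

\begin{theorem}
\label{thm:constant}
Consider the plant \eqref{eq:linear} with constant $r>y^0$, constant $a>0$, and any choice of controllers. Suppose that $(G,d)$ is nondegenerate, and that $m\le3$ or $G$ is symmetric. If \eqref{eq:W} holds, then $x,w,q$ are bounded along all solutions. If it fails, then $\limsup\|q(t)\|/t>0$ for a nonempty open set of initial states. For symmetric $G$, condition \eqref{eq:W} holds exactly when $G$ is positive definite and $G^{-1}d>0$.
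\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:weights} and Theorem~\ref{thm:main}(i). For necessity, call a viable set $S\ne I$ a \emph{trap} if $v^S_j>0$ for all $j\notin S$ and the subsystem $(G_{SS},d_S)$ satisfies \eqref{eq:W}. If a trap exists, \eqref{eq:W} fails.

\emph{Step 1: symmetric $G$.} If $G$ is positive definite and $u^I>0$, then \eqref{eq:W} holds with $c=u^I$. Indeed, $(u^S)^\top v^S=0$, so for $S\neq I$
\begin{equation}
\label{eq:volterra}
c^\top v^S=-(u^I-u^S)^\top G\,(u^I-u^S)<0 .
\end{equation}
For any symmetric $G\ge0$ with positive diagonal, the function $\frac12u^\top Gu-d^\top u$ attains its minimum on the orthant. Let $S$ be the support of a minimizer. The first-order conditions show that $S$ is viable and $v^S\ge0$. The second-order conditions and nondegeneracy show that $G_{SS}$ is positive definite. So either $S=I$, which is the case just treated, or $S$ is a trap. This proves the last assertion of the theorem, and shows that a trap exists when \eqref{eq:W} fails.

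\emph{Step 2: $m\le3$.} We show that case (A) of Lemma~\ref{lem:weights} yields a trap. We use the standard index count for complementarity problems; compare \cite[Lemma~7]{bdh}. Let $\Phi(\xi)=G\xi^+-\xi^-$, where $\xi^\pm$ are the positive and negative parts of $\xi\in\R^m$. Deforming $G$ linearly to the identity matrix deforms $\Phi$ to the identity map, through positively homogeneous maps that vanish only at zero. Hence $\Phi$ has degree one.

The solutions of $\Phi(\xi)=d$ are the vectors $u^S-v^S$ with $S$ viable and $v^S\ge0$. They have no zero entries, and the Jacobian determinant at each is $\det G_{SS}$. In case (A), at least one of these sets is proper. The set $I$ contributes at most one to the degree, so some proper such set $S$ has $\det G_{SS}>0$. It is nonempty because $v^\emptyset=-d$.

If $|S|=1$, the subsystem satisfies \eqref{eq:W} trivially. If $S=\{i,j\}$, then \eqref{eq:cramer} gives $v_j^{\{i\}}<0$ and $v_i^{\{j\}}<0$, so the subsystem again satisfies \eqref{eq:W}. Thus $S$ is a trap.

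\emph{Step 3: an expanding cone.} Suppose that there is a trap or that (B) holds. We find $T>0$ and an open cone $\mathcal O\subset\R^m$, meeting the orthant, such that every $\{r\}$-path satisfies
\begin{equation}
\label{eq:cone}
Z(0)\in\overline{\mathcal O},\ \ \|Z(0)\|=1\quad\Longrightarrow\quad Z(T)\in\mathcal O,\ \ \|Z(T)\|>2 .
\end{equation}

For a trap $S$, let $\mathcal O$ consist of the vectors at angle less than $\eps$ from $v^S$. Initially $Z_S=O(\eps)$, and the other coordinates are bounded away from zero. While they stay positive, $Z_S$ solves \eqref{eq:skorokhod} for the subsystem. By \eqref{eq:W} for that subsystem, $Z_S$ reaches zero in time $O(\eps)$ and stays there. For small $\eps$, the other coordinates are still positive at that time, and from then on $\dot Z=v^S$. Hence $Z(T)=Tv^S+O(1)$ uniformly, which gives \eqref{eq:cone} for large $T$.

In case (B), put $\lambda_i=v^{\{i\}}_{i+1}/|v^{\{i\}}_{i+2}|$. By nondegeneracy, $\mu:=(\lambda_1\lambda_2\lambda_3)^{1/3}>1$. The relations $c_{i+2}=c_{i+1}\lambda_i/\mu$ have a solution $c>0$, and it satisfies $c^\top v^{\{i\}}>0$ for all $i$. No pair $\{i,j\}$ is viable, since \eqref{eq:cramer} would then give $v_j^{\{i\}}$ and $v_i^{\{j\}}$ the same sign.

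Take $\mathcal O=\{Z:\min_iZ_i<\eps\|Z\|\}$. In the interior of the orthant, $\dot Z=-d<0$. For small $\eps$, a path as in \eqref{eq:cone} therefore reaches a nonzero boundary point in time $O(\eps)$ and never returns to the interior. After that, as long as $Z\neq0$, its velocity is one of the $v^{\{i\}}$ almost everywhere. So $c^\top Z$ increases at a rate bounded away from zero, and \eqref{eq:cone} follows.

\emph{Step 4: escape of solutions.} Consider solutions with $\|x(0)\|<1$ and $\|w(0)\|<1$. By Lemma~\ref{lem:limit} and \eqref{eq:cone}, there is $N_0$ such that all of them satisfy
\[
q(s)\in\mathcal O,\ \ N:=\|q(s)\|>N_0\quad\Longrightarrow\quad q(s+TN)\in\mathcal O,\ \ \|q(s+TN)\|>2N .
\]
Indeed, a sequence of counterexamples would have a scaling limit violating \eqref{eq:cone}. Suppose that $q(0)\in\mathcal O$ and $\|q(0)\|>N_0$, and define $t_0=0$ and $t_{k+1}=t_k+T\|q(t_k)\|$. The norms at these times at least double, so $t_k\to\infty$ and $t_k\le T\|q(t_k)\|$.

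The conditions imposed on the initial state are open. They can be met because $\mathcal O$ contains vectors whose entries are all arbitrarily large, and both controller types realize such values of $q$ with $w$ small.
\end{proof}

The next two examples concern a ring of three loops, with $(Gu)_i=u_i+\beta u_{i-1}$. They apply to every plant \eqref{eq:linear} with this DC gain.

\begin{example}[Windup under every tuning]
Take $\beta=3$ and $d=\one$. These are the data of the spiraling Skorokhod problem of Bernard and El Kharroubi~\cite{bek}. They are nondegenerate, and the three vectors $v^{\{i\}}=2e_{i+1}-e_{i+2}$ sum to $\one$, so \eqref{eq:W} fails. Every choice of controllers therefore winds up from an open set of initial states. Yet all control signals are bounded, and there is an equilibrium with $u=\frac14\one$.

This equilibrium can be locally exponentially stable. Use three AICs with $a_i=\eta_i=1$ and $\operatorname{diag}(\theta)=\eps D$, where $D=\operatorname{diag}(1,1,12)$. At equilibrium, $z=O(\eps)$. With $\pi=z-w$, the deviations from equilibrium satisfy, to first order,
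\[
\dot x=Ax+Bw,\qquad\dot w=-\bigl(\tfrac14+O(\eps)\bigr)w-\tfrac14\pi,\qquad\dot\pi=\eps DCx .
\]
The fast $(x,w)$ block is Hurwitz. The three slow eigenvalues are $\eps s+o(\eps)$, where $s$ runs over the eigenvalues of $-DG$. These are the roots of $s^3+14s^2+25s+336$, which is Hurwitz because $14\cdot25>336$. So the equilibrium is stable for small $\eps$, and linearization does not detect the windup.
\end{example}

\begin{example}[Windup caused by changes of reference]
Take $1<\beta<2$ and $y^0>0$. The matrix $G+G^\top$ is positive definite, so the computation \eqref{eq:volterra} gives \eqref{eq:W} for each single $r\in\F$. All solutions are thus bounded for every constant feasible reference.

Now consider the three feasible references $y^0+G(e_{i+2}+\eps\one)$. As $\eps\to0$, the corresponding velocities on the faces $Z_i=0$ tend to $\beta^2e_{i+1}-e_{i+2}$. Hence (B) holds on the convex hull of these references when $\eps$ is small. By Theorem~\ref{thm:linear}(ii), some time-varying feasible reference winds up the loop with $a\equiv\one$.
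\end{example}

\begin{example}[Draining without weights]
Let $m=5$ and $(Gu)_i=u_i+\frac35(u_{i-1}+u_{i+1})$, with indices modulo $5$. This matrix is symmetric, with least eigenvalue $1-\frac65\cos\frac\pi5>0$. By \eqref{eq:quadratic} with $H=G$, the plant drains on $\F$.

For the reference $y^0+G(e_j+\eps\one)$, the set $S=\{j-1,j+1\}$ is viable. As $\eps\to0$, its velocity tends to $G(\frac35e_{j-1}+\frac35e_{j+1}-e_j)$. These five limits sum to $\frac15G\one>0$. So \eqref{eq:W} fails on the convex hull of the five references when $\eps$ is small. Draining is therefore strictly weaker than \eqref{eq:W} and cannot be replaced by it in Theorem~\ref{thm:main}.
\end{example}

\section{Conclusions}
\label{sec:conclusion}

For BIBS plants, the PIPO/PITO mechanism bounds the control signals of any number of antithetic or multiplicative loops. The stored errors are governed by a further property of the plant, draining. It is sufficient for boundedness of the full state. For plants that forget their initial state, it is also necessary for boundedness that is robust to variations of the references and actuation gains. Where that converse applies, changing rate constants or controller type cannot remove windup. For linear plants with invertible DC gain, mixing the measurements does remove it.

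Three limitations remain. Boundedness gives tracking on average, and does not imply convergence. With both references and gains constant, we have proved necessity only in the cases of Theorem~\ref{thm:constant}. Finally, we give no finite test for draining with an arbitrary number of loops. Such a test may not exist, since the related question of whether Skorokhod paths from a given initial point tend to zero is undecidable for general reflection matrices~\cite{gk}.

\end{document}
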